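# Cross-Validation Across All Bandwidths: Globally Tuned Kernel Ridge Regression in Nearly Linear Time in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee, Gray and Moore designed their dual-tree Gauss transform so that cross-validation could visit every bandwidth scale. For estimators that must be fitted rather than summed, two obstacles remain: each bandwidth calls for $N$ refits, and the score is not convex. We remove both for kernel ridge and Gaussian process regression, with Gaussian kernels or Matérn kernels whose order lies in a fixed range.

Let the bandwidths, the ridge and the tolerance $\epsilon$ lie between $N^{-O(1)}$ and $N^{O(1)}$, and fix the dimension $D$. We prove that, on every dataset with normalized responses, the leave-one-out score and the log-likelihood are within $\epsilon$ of polynomials of polylogarithmic degree in the log-bandwidths, the log-ridge and the order. We compute these polynomials, and their global optima to within $\epsilon$, in $N\log^{O(1)}N$ arithmetic operations.

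For Gaussian kernel classifiers without intercept, in fixed dimension, we compute all $N$ leave-one-out predictions to within $\epsilon$. Logistic regression with a bounded cost parameter takes nearly linear time at one bandwidth, and $N^{3/2}\log^{O(1)}N$ for the whole range. The support vector machine with a polynomially bounded cost parameter takes expected time $O(N^{2-1/D+\gamma})$ at one bandwidth, for any $\gamma>0$. Under the Strong Exponential Time Hypothesis, it needs time $N^{2-o(1)}$ in dimension $2^{O(\log^*N)}$.

## 1 Fast Bandwidth Selection

Choosing a bandwidth usually costs far more than using it. This was the motivation of Lee, Gray and Moore [19], who combined dual-tree recursion with the fast Gauss transform [12] to make density estimation efficient across bandwidth scales. Summation in fixed dimension now has worst-case bounds at every scale [13]. This paper takes up the selection problem itself, for estimators that require a fit.

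We consider points $x_1,\dots,x_N\in\mathbb R^D$, responses with $\max_j|y_j|=1$, and kernels

$$k(r)=\mathbb E\exp\Big(-\sum_{d=1}^D\frac{r_d^2}{2Sh_d^2}\Big).\tag{1}$$

Here $S=1$ gives the Gaussian kernel, and $S\sim\mathrm{Gamma}(\nu,1)$ gives the Matérn kernel of order $\nu$. Put $K_{jl}=k(x_j-x_l)$ and $A=K+\lambda I$. The error at $x_i$ of kernel ridge regression trained without $x_i$, and the two standard selection scores, are [24, Ch. 5]

$$\mathrm{res}_i=\frac{(A^{-1}y)_i}{(A^{-1})_{ii}},\qquad \mathrm{CV}=\sum_i\mathrm{res}_i^2,\qquad \mathrm{ML}=N\log(y^TA^{-1}y)+\log\det A.\tag{2}$$

Up to a constant, ML is minus twice the Gaussian process log-likelihood, with the amplitude optimized out. Given $N\ge2$, $\epsilon\le1/2$ and $L\ge\log(ND/\epsilon)$, we wish to minimize either score over the box

$$\Theta:\qquad|\log h_d|\le L,\qquad|\log\lambda|\le L,\qquad\nu_0\le\nu\le\nu_1.$$

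The constants $0<\nu_0<\nu_1$ are fixed, and $\nu$ is absent for the Gaussian. The coordinates of $\Theta$ are the $\log h_d$, $\log\lambda$ and $\nu$. The problem has a spatial side and a parametric side.

**Spatial aspect.** A single evaluation of (2) is already expensive. Fast iterative methods depend on the conditioning of $A$ [11]. Hierarchical factorizations depend on the ranks of the blocks they compress [2, 21]. Schäfer, Sullivan and Owhadi [26] prove nearly linear bounds for elliptic Green's functions on evenly spread points. For classifiers there is no formula like (2), so one either removes the points one at a time [7] or accepts an approximation to the refits [23].

**Parametric aspect.** Both scores can have several local minima [20, 24, 27], and Stephenson et al. [27] ask when cross-validation can be optimized globally. Certified grids for a regularization parameter have size polynomial in $1/\epsilon$ [22]. The matrix $K$ is easy to approximate as a function of its parameters [18], but its inverse is another matter. It has poles at complex bandwidths, as Fornberg and Wright [10] observed for interpolation without a ridge. The usual perturbation bound keeps these poles only about $\lambda/N$ away from the real axis of $\log h$.

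We will show that the distance is in fact $\Omega(1/(L\sqrt D))$, whatever the data. The inequality behind this also localizes the fits in space. Our main result, Theorem 3.2, minimizes either score over $\Theta$ to within $\epsilon$, in $NL^{O(1)}$ operations when $D$ is fixed. With one common bandwidth it takes $N^3(DL)^{O(1)}$ operations in any dimension. We know of no earlier method with a global guarantee and a cost polynomial in $N$ and $L$. Theorems 3.3 and 3.4 treat classifiers.

We count operations on real numbers, including elementary functions and rounding. The letter $\kappa$ denotes an arbitrary constant, and $c$ a sufficiently small one. Implied constants and $c$ may depend on $\kappa,\nu_0,\nu_1$, and on $D$ when $D$ is said to be fixed.

## 2 Reweighting Operators and Error Bounds

Let $K$ be positive semidefinite, $\mu>0$ and $B=K+\mu I$. Call a complex matrix $K'$ **$\mu$-close** to $K$ if

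$$K'+\mu I=B^{1/2}(I+\Delta)B^{1/2}\quad\text{with }\|\Delta\|\le1/4.$$

We write $\|u\|_B^2=u^*Bu$. Our operators act by reweighting the frequencies of the kernel, and one estimate controls them all.

**Lemma 2.1. Reweighting bound.** *Let $k(r)=\mathbb E\,e^{\mathrm i\xi\cdot r}$ and $k'(r)=\mathbb E\,\rho\,e^{\mathrm i\xi\cdot r}$, where $\xi\in\mathbb R^D$ and $\rho\in\mathbb C$ are random. Suppose that*

$$\mathbb E|\rho|^2\le4,\qquad\Pr(|\rho-1|>1/4)\le\Big(\frac{\mu}{12N}\Big)^2.$$

*Then on any $N$ points the matrix $K'$ of $k'$ is $\mu$-close to the matrix $K$ of $k$.*

*Proof.* For $u\in\mathbb C^N$ put $\hat u=\sum_ju_je^{-\mathrm i\xi\cdot x_j}$. Then $\mathbb E|\hat u|^2=\|u\|_K^2$ and $|\hat u|\le\sqrt N|u|$. Also

$$u^*(K'-K)v=\mathbb E\,(\rho-1)\overline{\hat u}\,\hat v.$$

By Cauchy–Schwarz, the event $|\rho-1|\le1/4$ contributes at most $\|u\|_K\|v\|_K/4$ in modulus. Since $\mathbb E|\rho-1|^2\le9$, its complement contributes at most $N|u||v|\cdot3\mu/(12N)=\mu|u||v|/4$. The sum is at most $\|u\|_B\|v\|_B/4$. ∎

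The first operator moves the bandwidths and the order into the complex plane. Formula (1), written as an integral against the Gamma density in the Matérn case, is holomorphic for $|\operatorname{Im}\log h_d|<\pi/4$ and $\operatorname{Re}\nu>0$.

**Lemma 2.2. Bandwidth-to-bandwidth operator.** *Let $K$ have positive bandwidths and, in the Matérn case, $\nu\in[\nu_0,\nu_1]$. Form $K'$ by adding complex numbers $\zeta_d$ to $\log h_d$ and $\zeta_0$ to $\nu$, where*

$$|\zeta_d|\le\delta:=\frac{c}{L\sqrt D}\quad(1\le d\le D),\qquad|\zeta_0|\le\frac cL.$$

*Then $K'$ is $\mu$-close to $K$ for every $\mu\ge e^{-\kappa L}$.*

*Proof.* Let $g$ be a standard normal vector independent of $S$, and take $\xi_d=g_d/(h_d\sqrt S)$. A Gaussian integral gives

$$\mathbb E\exp\big(\zeta-\tfrac12(e^{2\zeta}-1)g_d^2+\mathrm ig_dt\big)=\exp\big(-\tfrac12t^2e^{-2\zeta}\big).$$

The new kernel is therefore the reweighting by

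$$\rho=\frac{\Gamma(\nu)S^{\zeta_0}}{\Gamma(\nu+\zeta_0)}\prod_{d=1}^D\exp\big(\zeta_d-\tfrac12(e^{2\zeta_d}-1)g_d^2\big),$$

with the first factor omitted for the Gaussian. The first-order terms cancel in its second moment:

$$\mathbb E|\rho|^2=\frac{\Gamma(\nu)\Gamma(\nu+2\operatorname{Re}\zeta_0)}{|\Gamma(\nu+\zeta_0)|^2}\prod_{d=1}^D\frac{e^{2\operatorname{Re}\zeta_d}}{\sqrt{2\operatorname{Re}e^{2\zeta_d}-1}}=e^{O(|\zeta_0|^2+D\delta^2)}\le4.$$

Moreover,

$$\log\rho=\zeta_0\log S-\tfrac12\sum_{d=1}^D(e^{2\zeta_d}-1)(g_d^2-1)+O(|\zeta_0|+D\delta^2).$$

The variable $\log S$ has exponential tails, uniformly in $\nu$. The $g_d^2-1$ are independent, centered and subexponential. Apply Bernstein's inequality to the real and imaginary parts of the sum. For $t\ge1$, except with probability $e^{-t}$,

$$|\log\rho|=O\big(|\zeta_0|t+\delta(\sqrt{Dt}+t)+D\delta^2\big).$$

Take $t=2\log(12Ne^{\kappa L})=O(L)$. The right side is then $O(c)$, so Lemma 2.1 applies. ∎

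The second operator tilts the kernel in space. Deducing decay from such a conjugation is the method of Combes and Thomas [9].

**Lemma 2.3. Tilting operator.** *Let $k$ be a positive mixture, of total mass at most one, of isotropic Gaussians with bandwidths at most $s$. Let $\mu\ge e^{-\kappa L}$, and let $\eta\in\mathbb R^D$ satisfy $|\eta|\le c/(s\sqrt L)$. Then $K^\eta_{jl}=e^{\eta\cdot(x_j-x_l)}K_{jl}$ is $\mu$-close to $K$. Consequently,*

$$|(K+\mu I)^{-1}_{jl}|\le\frac2\mu\exp\Big(-\frac{c|x_j-x_l|}{s\sqrt L}\Big).\tag{3}$$

*Proof.* Closeness survives multiplying both matrices by a number in $[0,1]$. So assume $k(r)=\mathbb E\,e^{-|r|^2/2S}$ with $S\le s^2$. Put $\xi=g/\sqrt S$ and

$$\rho=\exp\big(S|\eta|^2/2-\mathrm i\sqrt S\,g\cdot\eta\big).$$

Then $\mathbb E\,\rho e^{\mathrm i\xi\cdot r}=e^{\eta\cdot r}k(r)$. We have $|\rho|=1+O(c^2)$, and given $S$ the phase is normal with variance at most $c^2/L$. Hence Lemma 2.1 applies.

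It follows that $\|(K^\eta+\mu I)^{-1}\|\le2/\mu$. The $(j,l)$ entry of this inverse is $e^{\eta\cdot(x_j-x_l)}(K+\mu I)^{-1}_{jl}$. Choosing $\eta$ along $x_j-x_l$ gives (3). ∎

We now turn to error bounds, using a classical fact [28, Thms. 8.2, 15.2]. Let $F$ be holomorphic, with $|F|\le M$, within distance $\beta$ of an interval of half-length $b$. Its Chebyshev interpolant of degree $n$ has error at most

$$4M(b/\beta)(1+\beta/b)^{-n}\tag{4}$$

on that interval. Interpolation increases the maximum norm by a factor $O(\log n)$. A fixed number of variables can therefore be treated one at a time.

**Lemma 2.4. Error bound for interpolating the regression scores.** *Suppose that $D$ is fixed, or that $D$ is arbitrary and all $h_d$ equal one variable $h$. Then each of $\mathrm{res}_i$, CV and ML is within $e^{-\kappa L}$, throughout $\Theta$, of its tensor Chebyshev interpolant of degree $O(\sqrt D\,L^3)$ in each log-bandwidth and $O(L^2)$ in $\log\lambda$ and in $\nu$.*

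*Proof.* Start at any point of $\Theta$. Move the kernel parameters as in Lemma 2.2, with $\mu=\lambda$. Also add to $\log\lambda$ a complex number of modulus at most $1/5$, which changes $\lambda$ by at most $\lambda/4$. The new matrix is

$$A'=A^{1/2}(I+\Delta)A^{1/2},\qquad\|\Delta\|\le1/2.$$

Thus $A'$ and its inverse have norm $e^{O(L)}$, and their eigenvalues have positive real part.

If $w=(I+\Delta)^{-1}v$, then $\operatorname{Re}v^*w\ge|w|^2/2\ge\frac29|v|^2$. So for real $u$,

$$\operatorname{Re}u^TA'^{-1}u\ge\tfrac29u^TA^{-1}u\ge e^{-O(L)}|u|^2.$$

This keeps the denominators in (2), and $y^TA'^{-1}y$, in the right half-plane and away from zero. Use principal logarithms and $\log\det A'=\operatorname{tr}\log A'$.

All the functions in (2) are then holomorphic and bounded by $e^{O(L)}$ on a neighborhood of $\Theta$. Its radius is $\delta$ in the log-bandwidths, $1/5$ in $\log\lambda$, and $c/L$ in $\nu$. Now apply (4). ∎

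The remaining bounds concern classifiers. Here the kernel is Gaussian with one bandwidth $h$, the labels are $y_j=\pm1$, and the cost parameter satisfies $1\le C\le e^L$. The fit on a training set $T\subseteq\{1,\dots,N\}$ minimizes

$$\tfrac12\|f\|^2+C\sum_{j\in T}\ell(y_jf(x_j))\tag{5}$$

over the Hilbert space of the kernel. The loss $\ell(t)$ is the logistic loss $\log(1+e^{-t})$ or the hinge loss $\max(0,1-t)$. We write $f_{-i}$ for the fit that omits only $i$.

Problem (5) makes sense for any positive semidefinite Gram matrix $K$. Its optimality conditions say that the predictions at the $N$ points are $Ka$, where

$$a_j\in-Cy_j\,\partial\ell\big(y_j(Ka)_j\big)\quad(j\in T),\qquad a_j=0\quad(j\notin T).\tag{6}$$

In particular $|a_j|\le C$. Let $a'$ solve the problem for $K'$ and $T'$. Subgradients are monotone, so

$$(a_j-a_j')\big((Ka)_j-(K'a')_j\big)\le0\tag{7}$$

whenever $j$ lies in both of $T,T'$ or in neither.

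**Lemma 2.5. Error bound for localizing a classifier.**

*(a) Let $K,K'$ be positive semidefinite with diagonals at most $2$, and let their entries differ by at most $\tau\le1$. For the same training set, their predictions differ by at most $3CN\sqrt\tau$.*

*(b) Fix $D$ and let the kernel be Gaussian. There is $R=O(hL^{3/2})$ such that deleting any training points at $\ell_\infty$ distance at least $R$ from $x_i$ changes the prediction at $x_i$ by at most $e^{-\kappa L}$.*

*Proof.* (a) Put $u=a-a'$. Summing (7) gives $\|u\|_K^2\le u^T(K'-K)a'\le2C^2N^2\tau$. Each entry of $Ka-K'a'$ is at most $\sqrt2\|u\|_K+CN\tau$ in modulus.

(b) By (a), we may replace $K$ by $B=K+\mu I$ with $\mu=e^{-O(L)}$. Delete the points in $2D$ batches. Each batch lies in a halfspace $\eta\cdot(x-x_i)\le-|\eta|R$, where $\eta$ is parallel to an axis and $|\eta|=c/(h\sqrt L)$.

Let $u$ be the change in $a$ caused by one batch, and put $v_j=e^{\eta\cdot(x_j-x_i)}u_j$. By Lemma 2.3,

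$$\tfrac34\mu|v|^2\le v^T(K^\eta+\mu I)v=\sum_je^{2\eta\cdot(x_j-x_i)}u_j(Bu)_j\le8C^2N^2e^{-2|\eta|R}.$$

The last step holds because (7) makes every term outside the batch nonpositive. The prediction at $x_i$ changes by $(Bu)_i=((K^\eta+\mu I)v)_i$. This is at most $2N|v|\le e^{O(L)-|\eta|R}$ in modulus, and the claim follows. ∎

Logistic fits can also be continued to complex bandwidths, although we obtain a smaller radius.

**Lemma 2.6. Error bound for interpolating logistic refits.** *Fix $D$ and let $\ell$ be logistic. On any interval of $\log h$ of length $c/(L\sqrt{CN})$, each $f_{-i}(x_i)$ and the score $\sum_i\ell(y_if_{-i}(x_i))$ are within $e^{-\kappa L}$ of their Chebyshev interpolants of degree $O(L)$.*

*Proof.* By Lemma 2.5(a), we may add $\mu I$ to the kernel matrix, with $\mu=e^{-O(L)}$. Call the result $B_z$, where $z=\log h$, and let $z_0$ be the midpoint of the interval. Write

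$$B_z=B_{z_0}^{1/2}(I+\Delta_z)B_{z_0}^{1/2}.$$

Lemma 2.2 and the Schwarz lemma give $\|\Delta_z\|\le|z-z_0|/(4\delta)$. We work on the disc $|z-z_0|\le\delta/(12\sqrt{CN})$, where $\|\Delta_z\|\le1/(48\sqrt{CN})$.

Let $b_j$ be the rows of $B_{z_0}^{1/2}$, so that $|b_j|\le\sqrt2$. For real $z$, (6) says that the predictions of $f_{-i}$ are $b_j\cdot w$, where $w$ is the unique real zero of

$$G(w,z)=(I+\Delta_z)^{-1}w+C\sum_{j\ne i}y_j\ell'(y_jb_j\cdot w)\,b_j.$$

Let $w_0$ be the zero at $z_0$. Comparison with $f=0$ in (5) gives $|w_0|\le\sqrt{2CN}$. Put

$$H=I+C\sum_{j\ne i}\ell''(y_jb_j\cdot w_0)\,b_jb_j^T,\qquad\Psi_z(v)=v-H^{-1}G(w_0+v,z).$$

Consider complex $v$ with $\|v\|_H\le1/8$, so that $|b_j\cdot v|\le\sqrt2/8$. The logarithmic derivative of $\ell''$ is $-\tanh(t/2)$, which has modulus at most one for $|\operatorname{Im}t|\le\pi/2$. Hence each value of $\ell''$ changes by a relative amount at most $e^{\sqrt2/8}-1<1/4$.

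The derivative of $\Psi_z$ therefore has $H$-operator norm at most $2\|\Delta_z\|+1/4\le1/2$. Also $\|\Psi_z(0)\|_H\le2\|\Delta_z\||w_0|\le1/16$. So $\Psi_z$ is a contraction of this ball into itself. Its iterates from $0$ converge uniformly to a fixed point that is holomorphic in $z$ and real for real $z$.

On the disc, $b_i\cdot w$ stays within $1/4$ of the real number $b_i\cdot w_0$. Both this prediction and its loss are thus holomorphic and bounded by $e^{O(L)}$. Apply (4) to the middle half of the real diameter. ∎

## 3 Algorithm and Results

**Algorithm.** For regression, the algorithm fits the model at a set of parameter values that does not depend on the data, and reconstructs everything else from those fits.

> **Tune**$(x,y,L,\epsilon)$
>
> 1. For each Chebyshev node $\theta$ of Lemma 2.4, call **Fit**$(\theta)$ and form the quantities (2).
> 2. Interpolate each quantity.
> 3. Minimize the polynomial for the chosen score.
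>
> **Fit**$(\theta)$
>
> 1. Replace the kernel by a positive sum of Gaussians, and factor each one on a lattice.
> 2. Starting from $\lambda I$, add the Gaussians from narrowest to widest, updating $A^{-1}y$ and the diagonal of $A^{-1}$.
> 3. Repeat step 2 at larger ridges, and integrate $\operatorname{tr}A^{-1}$ to obtain $\log\det A$.

The parts of Fit are familiar: sums of exponentials [6], splitting a kernel by scale [15], and multiresolution Woodbury updates [16]. What we need is a cost bound for arbitrary points, and (3) supplies it.

**Lemma 3.1. Cost of one fit.** *Fix $D$. For a Gaussian or Matérn kernel with $\nu\in[\nu_0,\nu_1]$ and $|\log\lambda|\le\kappa L$, one can compute $A^{-1}y$, the diagonal of $A^{-1}$ and $\log\det A$ to within $e^{-\kappa L}$ in $NL^{O(1)}$ operations.*

*Proof.* Rescale the coordinates so that all $h_d=1$.

*Gaussian sum.* The Matérn kernel equals

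$$\Gamma(\nu)^{-1}\int_{\mathbb R}\exp\big(\nu t-e^t-|r|^2e^{-t}/2\big)\,dt.$$

For $|\operatorname{Im}t|\le\pi/3$ the integrand has modulus at most $\exp(\nu\operatorname{Re}t-e^{\operatorname{Re}t}/2)$. The trapezoidal rule with step $\sigma\le1$ therefore has error $O(e^{-2\pi^2/3\sigma})$, uniformly in $r$ [29, Thm. 5.1]. Take $1/\sigma=O(L)$, truncate to $|t|=O(L)$, and normalize the weights. This gives

$$k(r)\approx\sum_{m=1}^J\omega_me^{-|r|^2/2s_m^2},\qquad s_1\le\dots\le s_J,\quad\omega_m>0,\quad\sum_m\omega_m=1,$$

with $J=O(L^2)$ and error any desired power of $e^{-L}$. The outputs are $e^{O(L)}$-Lipschitz in a positive semidefinite $K$, so we may treat this sum as exact. For the Gaussian, $J=1$.

*Lattice factors.* Let $p$ be a large multiple of $JL$, and put $Z=pe^L$. Call a quantity *negligible* if it is at most $e^{-p}Z^{O(1)}$. We use the identity

$$e^{-|x-x'|^2/2s^2}=\Big(\frac2{\pi s^2}\Big)^{D/2}\int e^{-|x-z|^2/s^2}e^{-|x'-z|^2/s^2}\,dz.$$

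By Poisson summation, replacing the integral by a Riemann sum on the lattice $(s/\sqrt p)\mathbb Z^D$ costs $O(e^{-p})$. For $z$ in the lattice with $s=s_m$, define

$$(U_m)_{jz}=\sqrt{\omega_m}\Big(\frac2{\pi p}\Big)^{D/4}e^{-|x_j-z|^2/s_m^2}$$

if $|x_j-z|\le2s_m\sqrt p$, and zero otherwise. Discard the zero columns, which leaves $O(p^DN)$ of them. Then $U_mU_m^T$ matches the $m$th term of $K$ to within $O(e^{-p})$ in each entry.

*Updates.* Put $A_m=\lambda I+\sum_{l\le m}U_lU_l^T$, and $V_{m,l}=A_m^{-1}U_l$ for $l>m$. We begin with $V_{0,l}=U_l/\lambda$. At step $m$, write $V=V_{m-1,m}$ and $W=I+U_m^TV$. The Woodbury identity gives

$$A_m^{-1}=A_{m-1}^{-1}-VW^{-1}V^T,\qquad V_{m,l}=V_{m-1,l}-VW^{-1}(U_m^TV_{m-1,l}),\tag{8}$$

and also $W^{-1}=I-U_m^TA_m^{-1}U_m$.

Apply (3) to the exact partial sum, whose inverse differs negligibly from $A_m^{-1}$. Entries of $A_m^{-1}$ at distance more than $p^2s_m$ are then negligible. Hence so are entries of $V_{m,l}$ beyond $2p^2s_l$, and entries of $W$ and $W^{-1}$ beyond $2p^2s_m$. We store only entries within these ranges. The columns are lattice points of the matching scale, so every stored row has $p^{O(1)}$ entries.

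The product $U_m^TV_{m-1,l}$ is a sum of $N$ outer products of sparse rows. Since $s_m\le s_l$, it has range $O(p^2s_l)$, so its rows are sparse too.

To find column $z$ of $W^{-1}$, solve the principal subsystem on the lattice points within $2p^2s_m$ of $z$. It has size $p^{O(1)}$. The true column satisfies it up to a negligible residual, and its matrix is $\succeq I$, so the error is negligible.

Thus (8) updates every $V_{m,l}$, the vector $A_m^{-1}y$ and the diagonal of $A_m^{-1}$ in $Np^{O(1)}$ operations, including dictionary lookups.

All the exact matrices have dimensions and norms $Z^{O(1)}$, uniformly in $m$. If the stored data have error $\tau\ge e^{-p}$, and $\tau$ is below a fixed power of $1/Z$, one step leaves error $\tau Z^{O(1)}$. The final error is $e^{-p}Z^{O(J)}$, which is small enough for $p=O(JL)$.

*Determinant.* Since $0\le\log\det(I+e^{-b}K)\le Ne^{-b}$,

$$\log\det A=Nb-\int_{\log\lambda}^b e^t\operatorname{tr}(K+e^tI)^{-1}\,dt+O(Ne^{-b}).$$

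Take $b$ to be a large multiple of $L$. The integrand is holomorphic and bounded by $N$ for $|\operatorname{Im}t|\le1$. By (4), it suffices to integrate its interpolant at $O(L^2)$ nodes. The values there come from the diagonal computation, run with a larger $\kappa$. ∎

**Results.** We first state the main theorem.

**Theorem 3.2. Global selection for regression.** *Let the kernel be Gaussian or Matérn, let the points be arbitrary, and let $y$, $L$ and $\Theta$ be as in Section 1. A deterministic algorithm returns polynomials that are within $\epsilon$ of $\mathrm{res}_1,\dots,\mathrm{res}_N$, CV and ML everywhere on $\Theta$. For either score it also returns parameters whose score is within $\epsilon$ of the global minimum over $\Theta$, or over any given sub-box. The number of operations is*

*(a) $NL^{O(1)}$ for fixed $D$, with a separate bandwidth for each coordinate or one common bandwidth;*

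*(b) $N^3(DL)^{O(1)}$ for arbitrary $D$, with one common bandwidth.*

*Proof.* In case (a), Lemma 2.4 uses $L^{O(1)}$ nodes, and Lemma 3.1 handles each of them. In case (b) there are $O(\sqrt D\,L^7)$ nodes. We handle each by dense linear algebra, evaluating the kernel through its Gaussian sum.

The divisions and logarithms in (2) and the interpolation amplify errors by $e^{O(L)}$. A large enough $\kappa$ thus yields polynomials within $\epsilon/4$ of the true functions.

It remains to minimize a polynomial $F$ in a fixed number of variables. Whether $m$ polynomial inequalities of degree at most $n$ in $v$ real variables have a common solution can be decided in $(mn)^{O(v)}$ operations [25]. Since $|F|\le e^{O(L)}$, we need $O(L)$ bisection steps to find $t$ with $\min F\le t\le\min F+\epsilon/4$.

Now halve the box repeatedly, always keeping a half on which $F\le t$ has a solution. By Markov's inequality, $F$ is $e^{O(L)}$-Lipschitz. After $O(L)$ halvings in each coordinate, every remaining point has $F\le\min F+\epsilon/2$. Its true score is within $\epsilon$ of the minimum. ∎

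For classifiers we carry out all $N$ refits, each on a summary of the nearby data. The logistic summary resembles the polynomial sufficient statistics of Huggins, Adams and Broderick [14]. We take moments in the $D$ spatial coordinates rather than in feature space, which keeps their number small at high degree. The hinge summary is the partition tree of Agarwal, Matoušek and Sharir [1], with its dependence on the query degree made explicit.

**Theorem 3.3. All refits of a classifier.** *Fix $D$, and consider (5) with the Gaussian kernel, arbitrary points, and $1\le C\le e^L$.*

*(a) For the logistic loss and any given $h$, all $f_{-i}(x_i)$ can be computed to within $\epsilon$ in $N(CL)^{O(1)}$ operations.*

*(b) For the logistic loss, $N^{3/2}(CL)^{O(1)}$ operations give piecewise polynomials within $\epsilon$ of all $f_{-i}(x_i)$ on $|\log h|\le L$. They also give a bandwidth minimizing $\sum_i\ell(y_if_{-i}(x_i))$ over this range to within $\epsilon$.*

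*(c) For the hinge loss, any given $h$ and any fixed $\gamma>0$, all $f_{-i}(x_i)$ can be computed to within $\epsilon$ in an expected $N^{2-1/D+\gamma}L^{O(1)}$ operations.*

*Proof.* Part (b) follows from (a) and Lemma 2.6. There are $O(L^2\sqrt{CN})$ intervals with $O(L)$ nodes each, and each piece is minimized as in Theorem 3.2. For (a) and (c), rescale so that $h=1$.

*Local problems.* Divide space into cubes of side $R$, as given by Lemma 2.5(b). For the refits belonging to one cube, keep only the $n$ points in the concentric cube of side $3R$. These numbers $n$ sum to at most $3^DN$. Center the cube at the origin.

Write $k(x-x')=\mathbb E\,e^{\mathrm ig\cdot x}\,\overline{e^{\mathrm ig\cdot x'}}$ with $g$ standard normal. Replace each exponential by its Taylor polynomial of degree less than $P$. The root mean square error is at most

$$\frac{(\mathbb E(g\cdot x)^{2P})^{1/2}}{P!}\le\Big(\frac{2e|x|^2}P\Big)^{P/2}.$$

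For a suitable $P=O(L^3)$, this is any desired power of $e^{-L}$. The resulting polynomial kernel has a real positive semidefinite coefficient matrix, given by Gaussian moments. Factoring that matrix writes the kernel as $\phi(x)\cdot\phi(x')$. Here $\phi$ consists of at most $P^D$ polynomials of degree less than $P$, and $|\phi|^2\le2$ on the larger cube.

By Lemma 2.5(a), it suffices to minimize, for each $i$,

$$\tfrac12|w|^2+C\Lambda(w)-C\ell\big(y_iw\cdot\phi(x_i)\big),\qquad\Lambda(w)=\sum_{j=1}^n\ell\big(y_jw\cdot\phi(x_j)\big).$$

This function is 1-strongly convex, so accuracy $e^{-O(L)}$ in its value is enough. The ellipsoid method [5] achieves this with $L^{O(1)}$ values and subgradients, and $L^{O(1)}$ further operations. It tolerates small errors: a subgradient with error $\tau$ cuts off only points whose value is at least the current value minus $\tau$ times the diameter of the domain.

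First compute the fit $w_0$ on all $n$ points, to within distance one, by direct summation in $nL^{O(1)}$ operations. Removing one term with Lipschitz constant at most $2C$ moves the minimizer by at most $2C$. So every refit can be sought in the ball $|w-w_0|\le3C$. It remains to evaluate $\Lambda$ and a subgradient quickly on this ball.

*Logistic loss.* Put $q(x)=(w-w_0)\cdot\phi(x)$, so that $|q(x_j)|\le5C$. The function $t\mapsto\ell(y_j(w_0\cdot\phi(x_j)+t))$ is holomorphic and bounded by $e^{O(L)}$ within distance one of $[-5C,5C]$. By (4), replace it by a polynomial $\sum_mc_{jm}t^m$ of degree $O(CL)$. Then

$$\Lambda(w)\approx\sum_{m,\alpha}\big(\text{coefficient of }x^\alpha\text{ in }q^m\big)\sum_jc_{jm}x_j^\alpha.$$

There are $(CL)^{O(1)}$ inner sums. They depend on neither $w$ nor $i$, so we compute them once per cube. Each evaluation then costs $(CL)^{O(1)}$. For the gradient, interpolate the derivative of the loss and use $q^m\phi$ in place of $q^m$. This proves (a).

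*Hinge loss.* For each label $\pm1$, we need the sum of $(1,\phi(x_j))$ over the points with that label where $q=1\mp w\cdot\phi$ is positive. This is a range query with a polynomial of degree less than $P$.

At the outset, move each point by an independent continuous perturbation of size $e^{-O(L)}$, which Lemma 2.5(a) permits. Almost surely, a nonzero polynomial of degree $E$ then vanishes at only $O(E^D)$ of the points.

For $1<b\le n$, one can find, in expected time $O(nb+b^3)$, a polynomial of degree $O(b^{1/D})$ such that each component of the complement of its zero set contains at most $n/b$ points [1]. Store the $O(b)$ points on the zero set and the sum for each component. Recurse in the components, stopping at $b$ points.

If $b\ge P^D$, the zero set of a nonzero $q$ meets at most $c_DPb^{1-1/D}$ components, for a constant $c_D$ [3]. On every other component $q$ has constant sign, and the stored sum suffices. In fixed dimension, locating a point or listing the components met takes $b^{O(1)}$ operations [4]. The query time therefore satisfies

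$$Q(n)\le b^{O(1)}+c_DPb^{1-1/D}Q(n/b).$$

Choose $b=P^{O(1)}$ with $b\ge P^D$ and $b^\gamma\ge2c_DP$. Then $Q(n)\le n^{1-1/D+\gamma}L^{O(1)}$, and the tree is built in expected time $nL^{O(1)}$. Summing over the $N$ refits proves (c). ∎

The loss in exponent for the hinge has a cause: its refits can answer geometric range queries. The proof uses the large-bandwidth limit, which Keerthi and Lin [17] studied for other purposes.

**Theorem 3.4. Hardness of the hinge refits.** *Let $p_1,\dots,p_n,q_1,\dots,q_n\in\mathbb Z^D$ have norms at most $W$, with all $p_j\cdot q_i\ne0$. Deciding whether some $p_j\cdot q_i$ is negative reduces, in $O(nD)$ operations, to computing all $f_{-i}(x_i)$ to within $\epsilon$ for the Gaussian kernel and hinge loss. The instance has $12n+1$ points in $\mathbb Z^D$ and $C=1$, and its coordinates, $h$ and $1/\epsilon$ are at most $(nW)^{O(1)}$.*

*Proof.* Multiply the $q_i$ by $M=nW^2+2$, so that all norms are at most $W'=MW$. Give each $p_j$ the label $+1$, and each of $\pm q_i$ the label $-1$. At the origin, put $6n+1$ points labeled $+1$ and $3n$ points labeled $-1$. Let $h$ be a large multiple of $nW'^2$.

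We construct the fit that omits $q_i$. Give coefficient $a_z=-1$ to the other $2n-1$ points $\pm q_l$, whose sum is $-q_i$. Give coefficients $\alpha_j\in[0,1]$ to the $p_j$. Choose the total coefficient at the origin so that $f(0)=1$. This total lies in $[1-n,2n]$, inside the interval $[-3n,3n+1]$ that (6) allows there. Summing over the points $z$ away from the origin,

$$f(x)=k(x)+\sum_za_zk^0(x,z),\qquad k^0(x,z)=k(x-z)-k(x)k(z).$$

Choose $\alpha\in[0,1]^n$ to maximize

$$\Phi(\alpha)=\sum_j\alpha_j(1-k(p_j))-\tfrac12\sum_{z,z'}a_za_{z'}k^0(z,z').$$

Since $\partial\Phi/\partial\alpha_j=1-f(p_j)$, condition (6) holds at every $p_j$.

Up to errors $O(W'^4/h^2)$, we have $h^2k^0(x,z)=x\cdot z$ and $h^2(1-k(x))=|x|^2/2$. Put $u=\sum_j\alpha_jp_j$. For every $\alpha$ and every data point $x$, with errors at most $1/10$,

$$h^2\Phi(\alpha)\approx\tfrac12\sum_j\alpha_j|p_j|^2-\tfrac12|q_i+u|^2,\qquad h^2(f(x)-1)\approx x\cdot(q_i+u)-\tfrac12|x|^2.$$

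The second estimate shows that $f>-1$ at all data points. So (6) also holds at the points $\pm q_l$, and $f$ is the required fit. The estimate further shows that $h^2(f(q_i)-1)-|q_i|^2/2$ is within $1/10$ of $q_i\cdot u$.

If all $p_j\cdot q_i$ are positive, then $q_i\cdot u\ge0$. Otherwise some $p_j\cdot q_i\le-M$. Comparing $\alpha$ with the $j$th unit vector in the first estimate then gives

$$-q_i\cdot u\ge M-nW^2/2-1/5\ge1.$$

Accuracy $\epsilon=1/(10h^2)$ distinguishes the two cases. ∎

The odd integer $2t-1-2p\cdot q$ is an inner product in one more dimension, and it is negative exactly when $p\cdot q\ge t$. Binary search on $t$ therefore finds the maximum inner product. Under the Strong Exponential Time Hypothesis, that problem needs time $n^{2-o(1)}$ on a word RAM, for $O(\log n)$-bit integer vectors in some dimension $2^{O(\log^*n)}$ [8]. The hinge refits, at inverse polynomial accuracy, inherit this bound. Using $2(p\cdot q)^2-1$ with $p,q\in\mathbb Z^3$ instead shows that in dimension 7 they are at least as hard as detecting an incidence between integer points and lines in the plane.

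The table collects the upper bounds for fixed $D$, omitting powers of $L$.

| Estimator | All $N$ refits at one setting | Whole range, with global optimum |
|---|---|---|
| Ridge regression, Gaussian or Matérn | $N$ | $N$, over $h_d,\lambda,\nu$ |
| Logistic regression, Gaussian | $NC^{O(1)}$ | $N^{3/2}C^{O(1)}$, over $h$ |
| Support vector machine, Gaussian | $N^{2-1/D+\gamma}$ expected | not treated |

**Discussion.** For kernel ridge regression in fixed dimension, the whole cross-validation surface over a polynomial range of parameters costs only a polylogarithmic factor more than reading the data. Lemma 2.4 does not depend on how the fits are computed, so it turns any sufficiently accurate solver into a global method.

These results are asymptotic. The powers of $L$ are large and grow with $D$, we have not analyzed floating-point error, and we report no experiments. The ridge must be at least $e^{-L}$, and the classifiers have no intercept. It remains open whether the exponent $3/2$ for the logistic curve can be lowered, and what the true exponent of the hinge refits is in two and three dimensions.
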